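# Noor's variational inequality with an unknown bi-Lipschitz mapping: oracle complexity of order $\log^d(1/\varepsilon)$ in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Noor's general variational inequality in $\mathbb R^d$ for a $g$-monotone operator $A$ when the mapping $g$ is nonlinear and cannot be evaluated. We assume that $g$ is bi-Lipschitz, that the constraint set has interior points, that a solution exists, and that bounds on these data and on $A$ are known. A deterministic method then finds an $\varepsilon$-solution from $O(\log^d(1/\varepsilon))$ values of $A$ and separating vectors for the constraint set. The implied constant depends on $d$ and on the bounds. For hemicontinuous $A$, the outputs approach the solution set. The exponent $d$ is optimal, even for randomized methods, Lipschitz operators on a cube, and mappings $g$ arbitrarily close to the identity in the Lipschitz seminorm. Only oracle calls are counted.

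**Keywords:** general variational inequality; monotone pair; hemicontinuous mapping; bi-Lipschitz mapping; oracle complexity

## 1 Introduction and preliminaries

Let $K\subset\mathbb R^d$ be closed and convex, and let $A,g:\mathbb R^d\to\mathbb R^d$. The *general variational inequality* of Noor [1] asks for $u^*$ with $g(u^*)\in K$ and

$$\langle A(u^*),g(v)-g(u^*)\rangle\ge0\quad\text{whenever } g(v)\in K. \tag{1.1}$$

The operator $A$ is *$g$-monotone* if $\langle A(u)-A(v),g(u)-g(v)\rangle\ge0$ for all $u,v$. This condition brings many nonmonotone operators within reach of monotone methods.

Cho and Petrot [2] treated hemicontinuous $g$-monotone operators in Hilbert space by regularization and by a proximal scheme. Their $g$ is expanding, continuous and affine, and it occurs in every subproblem. The same condition is now studied as *monotonicity of pairs* [3–6]. There $g$ may be nonlinear, but it must be constructed first, and each step inverts $g+\lambda A$. It is natural to ask how much the mere existence of $g$ is worth.

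Two extreme cases are understood. If $g$ is the identity and $A$ is Lipschitz, cutting planes reach accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ evaluations in fixed dimension [7]. This remains true under the Minty condition [8]. For general Lipschitz fixed point problems with $d\ge2$, deterministic methods need a power of $1/\varepsilon$ [9, 10].

The closest work between these extremes uses convex families of mappings with finitely many parameters. Examples are unknown weights [8], linear mappings [11] and polynomial mappings [12]. Like those papers, we exploit inequalities that are linear in an unknown mapping. The bi-Lipschitz mappings, however, form neither a convex nor a finite-dimensional family.

We show that, under the assumptions below and with $d$ and the bounds fixed, an unknown bi-Lipschitz $g$ leads to complexity exactly of order $\log^d(1/\varepsilon)$. The upper bound is Theorem 3.2 and the lower bound is Theorem 3.6.

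Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $B(z,r)$ is a closed ball, and $\operatorname{Lip}$ is the Lipschitz constant for these norms.

**Definition 1.1** For $\kappa\ge1$ and $0<b\le1$, the class $\mathcal P(d,\kappa,b)$ consists of the triples $(A,g,K)$ such that:

(a) $\|u-v\|\le\|g(u)-g(v)\|\le\kappa\|u-v\|$ for all $u,v$;

(b) $K\supset B(g(v_0),b)$ for some $v_0\in B(0,1)$;

(c) $A$ is $g$-monotone, and $\|A\|\le1$ on $B(0,14\kappa)$;

(d) problem (1.1) has a solution $u^*\in B(0,1)$.

A method knows $d,\kappa,b$ and may query points $u$. The *oracle* says whether $g(u)\in K$ and returns a vector $w$. If $g(u)\in K$, then $w=A(u)$. Otherwise $w$ is a unit vector with $\langle w,g(u)-y\rangle\ge0$ for all $y\in K$. When $K=\mathbb R^d$, the oracle simply evaluates $A$. By (c) and (d), every answer satisfies

$$\langle w,g(u)-g(u^*)\rangle\ge0. \tag{1.2}$$

Since no modulus of continuity is assumed, we measure accuracy in the manner of Goldstein [13].

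**Definition 1.2** A point $u$ with $g(u)\in K$ is an *$\varepsilon$-solution* if some vector $a\in\operatorname{conv}\{A(u'):\|u'-u\|\le\varepsilon,\ g(u')\in K\}$ satisfies

$$\langle a,g(v)-g(u)\rangle\ge-\varepsilon(1+\|v-u\|)\quad\text{whenever } g(v)\in K. \tag{1.3}$$

**Remark 1.3** If $A$ is $\Lambda$-Lipschitz, then $\|a-A(u)\|\le\Lambda\varepsilon$. Hence (1.3) holds for $A(u)$ itself, with $(1+\kappa\Lambda)\varepsilon$ in place of $\varepsilon$. If also $K=\mathbb R^d$, take $g(v)=g(u)-ta$ and let $t\to\infty$. This gives $\|a\|\le\varepsilon$, and so $\|A(u)\|\le(1+\Lambda)\varepsilon$.

We shall use two lemmas.

**Lemma 1.4** *Let $g$ satisfy* (a) *and let $\operatorname{Lip}(h-g)\le\frac12$. Then $h$ is a bijection of $\mathbb R^d$, and*
$$\tfrac12\|u-v\|\le\|h(u)-h(v)\|\le2\kappa\|u-v\|.$$

*Proof* The inequalities are immediate. They show that the range of $h$ is closed, and it is open by invariance of domain. □

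Recall that $A$ is *hemicontinuous* if it is continuous along every line.

**Lemma 1.5** *If $g$ satisfies* (a) *and $A$ is hemicontinuous and $g$-monotone, then $A$ is continuous.*

*Proof* An everywhere defined monotone operator on $\mathbb R^d$ is locally bounded [14]. This applies to $A\circ g^{-1}$, so it suffices to show that $u_n\to u$ and $A(u_n)\to a$ imply $a=A(u)$. In the limit,
$$\langle A(v)-a,g(v)-g(u)\rangle\ge0\quad\text{for all } v.$$
Put $e=A(u)-a$ and $v_t=g^{-1}(g(u)-te)$. Since $\|v_t-u\|\le t\|e\|$, there are $t_n\downarrow0$ with $(v_{t_n}-u)/t_n\to p$. As $g$ is Lipschitz, $g(u+t_np)=g(u)-t_ne+o(t_n)$. Insert $v=u+t_np$ and divide by $t_n$. Hemicontinuity gives $-\|e\|^2\ge0$. □

## 2 Localization

In this section $g$ satisfies (a), and the answers are arbitrary vectors of norm at most one. Fix $\delta>0$ and put

$$\alpha=\frac1{4d},\qquad \sigma=\frac{10^{-6}}{d\kappa^3}.$$

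Let $D$ be a finite set of query–answer pairs $(u,w)$. Call $\xi:\mathbb R^d\to\mathbb R^d$ *admissible* for $D$ if $\langle w,\xi(u)\rangle\ge0$ for all $(u,w)\in D$. Define

$$V_D(p,r)=\{\xi(p):\ \xi\text{ admissible for }D,\ \operatorname{Lip}\xi\le1\}\cap B(0,r),$$

$$\omega_k(D,p,r)=\inf_{\dim E=k}\ \sup_{v\in V_D(p,r)}\operatorname{dist}(v,E),$$

where $E$ ranges over linear subspaces. Neither object involves $g$. By Kirszbraun's extension theorem, only the values of $\xi$ at $p$ and at the queried points matter. Thus $V_D(p,r)$ is a projection of a set given by finitely many convex inequalities.

The following procedure repeatedly moves to the place where this set is thinnest.

**Procedure $\mathsf S_k(z,r)$** ($0\le k\le d$). If $k=d$, query $z$ and stop. Otherwise put $z_0=z$ and $r_j=2^{-j}r$. For $j=0,1,\dots$, as long as $r_j\ge\delta$, do the following.

1. Choose a $\sigma r_j$-net $\mathcal N_j\subset B(z_j,3r_j)$ of this ball with at most $(7/\sigma)^d$ points.
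2. Run $\mathsf S_{k+1}(p,2\kappa\sigma r_j)$ for every $p\in\mathcal N_j$. Let $D_j$ be the data collected by these calls.
3. Let $z_{j+1}$ minimize $\omega_k(D_j,p,r_j)$ over $p\in\mathcal N_j$.

At the first $j$ with $r_j<\delta$, query $z_j$ and stop.

All the balls $B(z_j,3r_j)$ lie in $B(z,6r)$. By downward induction on $k$, all queries lie in $B(z,7r)$, and their number is at most

$$\big[(7/\sigma)^d\,(2+\log_2^+(r/\delta))\big]^{d-k}. \tag{2.1}$$

To say what the procedure achieves, we consider families of perturbations of $g$ that agree with the data by a margin $\delta$.

**Definition 2.1** A *$k$-frame for $D$ at $(z,r)$* is a pair of mappings $h:\mathbb R^d\to\mathbb R^d$ and $\Xi:\mathbb R^d\to\mathbb R^{d\times k}$ such that:

(F1) $\operatorname{Lip}(h-g)\le\frac14+k\alpha$ and $\operatorname{Lip}\Xi\le\alpha$;

(F2) $\|h(z)\|\le r$, and $\|\Xi(z)t\|\ge200\kappa r\|t\|$ for all $t\in\mathbb R^k$;

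(F3) $\langle w,h(u)+\Xi(u)t\rangle\ge\delta$ for all $(u,w)\in D$ and $\|t\|\le1$.

For $k=0$, the terms with $\Xi$ are absent.

**Theorem 2.2** *If $D$ contains the data collected by $\mathsf S_k(z,r)$, then there is no $k$-frame for $D$ at $(z,r)$.*

*Proof* We use downward induction on $k$. Suppose that $(h,\Xi)$ is such a frame. If $k=d$, then (F2) gives $t$ with $\|t\|\le1$ and $h(z)+\Xi(z)t=0$. Since $z$ was queried, this contradicts (F3).

Let $k<d$, and write $E(u)$ for the range of $\Xi(u)$. By (F1) and (F2),

$$\|\Xi(u)t\|\ge100\kappa r\|t\|\qquad(u\in B(z,6r),\ t\in\mathbb R^k). \tag{2.2}$$

In particular, $\dim E(u)=k$ on this ball. We construct $t_j\in\mathbb R^k$ such that $h_j=h+\Xi t_j$ satisfies

$$\|t_j\|\le\tfrac15(1-2^{-j}),\qquad\|h_j(z_j)\|\le r_j. \tag{2.3}$$

This will finish the proof. Indeed, the last query $z_j$ has $r_j<\delta$, so its answer satisfies $\langle w,h_j(z_j)\rangle<\delta$, contrary to (F3).

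Take $t_0=0$. Assume that (2.3) holds for some $j$ with $r_j\ge\delta$. Lemma 1.4 applies to $h+\Xi t$ whenever $\|t\|\le1$. Hence $h_j$ has a zero $y$, and $\|y-z_j\|\le2r_j$.

*Step 1: If $\xi$ is admissible for $D_j$, $\operatorname{Lip}\xi\le1$ and $\|\xi(y)\|\le2r_j$, then*

$$\operatorname{dist}(\xi(y),E(y))\le\frac{r_j}{20\kappa}. \tag{2.4}$$

Write $\xi(y)=\Xi(y)t+n$ with $n\perp E(y)$. By (2.2), $\|t\|\le\frac1{50}$. Suppose that $\|n\|>r_j/(20\kappa)$, and put

$$\psi=\frac\alpha4(\xi-\Xi t),\qquad h'=h_j+\psi,\qquad\Xi'=\big[\tfrac12\Xi\ \ \psi\big].$$

We show that $(h',\Xi')$ is a $(k+1)$-frame for $D_j$ at $(p,2\kappa\sigma r_j)$ for some $p\in\mathcal N_j$. This contradicts the induction hypothesis.

Since $\operatorname{Lip}\psi\le\alpha/2$ and $\|t_j\|\le\frac15$, condition (F1) holds with $k+1$ in place of $k$. For $(s,s')$ in the unit ball of $\mathbb R^k\times\mathbb R$,

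$$h'+\Xi'\binom{s}{s'}=h+\Xi\Big(t_j+\frac s2-(1+s')\frac\alpha4t\Big)+(1+s')\frac\alpha4\,\xi .$$

The vector multiplying $\Xi$ has norm at most one, and the coefficient of $\xi$ is nonnegative. This gives (F3).

For (F2), put $m=\|\psi(y)\|=\alpha\|n\|/4$, so that
$$\frac{r_j}{320d\kappa}<m\le\frac{r_j}8.$$
The last column of $\Xi'(y)$ is orthogonal to the others. By (2.2), the least singular value of $\Xi'(y)$ is therefore $m$.

By Lemma 1.4, $h'$ has a zero $y'$ with $\|y'-y\|\le2m$, so $y'\in B(z_j,3r_j)$. Choose $p\in\mathcal N_j$ with $\|p-y'\|\le\sigma r_j$. Then $\|h'(p)\|\le2\kappa\sigma r_j$, and the least singular value of $\Xi'(p)$ is at least

$$m-\alpha(2m+\sigma r_j)\ge\Big(\frac1{640d\kappa}-\sigma\Big)r_j\ge200\kappa\cdot2\kappa\sigma r_j.$$

Thus (F2) holds, and (2.4) is proved.

*Step 2: There is a $k$-dimensional subspace $E'$ such that*

$$\operatorname{dist}(v,E')\le\frac{r_j}{10\kappa}\quad\text{for all } v\in V_{D_j}(z_{j+1},r_j). \tag{2.5}$$

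Choose $p\in\mathcal N_j$ within $\sigma r_j$ of $y$. Each element of $V_{D_j}(p,r_j)$ has the form $\xi(p)$, where $\xi$ satisfies the assumptions of Step 1. Hence
$$\omega_k(D_j,p,r_j)\le\Big(\frac1{20\kappa}+\sigma\Big)r_j<\frac{r_j}{10\kappa}.$$
The choice of $z_{j+1}$ now gives (2.5).

*Step 3: Construction of $t_{j+1}$.*

Put $p=z_{j+1}$. Since $\|p-y\|\le5r_j$, we have $\|h_j(p)\|\le10\kappa r_j$. Write $h_j(p)=\Xi(p)t+n$ with $n\perp E(p)$. By (2.2), $\|t\|\le2^{-j}/10$. So $t_{j+1}=t_j-t$ satisfies the first inequality in (2.3), and $h_{j+1}(p)=n$. It remains to prove that $\|n\|\le r_j/2$.

Suppose not, and put $\hat n=n/\|n\|$. The space $E(p)\oplus\mathbb Rn$ has dimension $k+1$, so it contains a unit vector $q\perp E'$. Choose its sign so that $\langle q,\hat n\rangle\ge0$, and let $q_0$ be its projection onto $E(p)$. By (2.2), $\|n\|q_0=\Xi(p)s$ for some $s$ with $\|s\|\le\frac1{10}$.

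The mapping $h_{j+1}+\Xi s$ is admissible for $D_j$ and is $2\kappa$-Lipschitz. Multiplying it by $r_j/(4\kappa\|n\|)\le1/(2\kappa)$, we find that

$$v=\frac{r_j}{4\kappa}(\hat n+q_0)\in V_{D_j}(p,r_j).$$

However,

$$\operatorname{dist}(v,E')\ge\langle q,v\rangle\ge\frac{r_j}{4\kappa}\big(\langle q,\hat n\rangle^2+\|q_0\|^2\big)=\frac{r_j}{4\kappa},$$

which contradicts (2.5). This proves (2.3) for $j+1$. □

## 3 Main results

We first turn the absence of a $0$-frame into something that can be read off the data.

**Proposition 3.1** *Let $(A,g,K)\in\mathcal P(d,\kappa,b)$ and $0<\rho\le1$. Run $\mathsf S_0(0,2\kappa)$ with $\delta=\rho^2/(4d)$. Then, for some queried point $\bar u$, a convex combination of the answers at the queried points of $B(\bar u,2\rho)$ has norm at most $\rho$.*

*Proof* All queries lie in $B(0,14\kappa)$, so all answers have norm at most one. Suppose that the assertion fails.

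For $z\in\mathbb R^d$, let $W(z)$ be the set of answers at the queried points of $B(z,\rho)$. If $W(z)$ is empty, put $n(z)=0$. Otherwise these points lie within $2\rho$ of any one of them, so the point of least norm in $\operatorname{conv}W(z)$ has norm greater than $\rho$. Let $n(z)$ be the unit vector in its direction. Then $\langle w,n(z)\rangle\ge\rho$ for all $w\in W(z)$, and $n$ is a Borel function.

Let $\zeta(u)$ be the mean value of $n$ over $B(u,\rho)$. Then $\|\zeta\|\le1$, and $\langle w,\zeta(u)\rangle\ge\rho$ for every pair $(u,w)$ in the data. The symmetric difference of $B(u,\rho)$ and $B(v,\rho)$ has at most $d\|u-v\|/\rho$ times the volume of either ball. Hence $\operatorname{Lip}\zeta\le d/\rho$. By (1.2),

$$h=g-g(u^*)+\frac\rho{4d}\,\zeta$$

is a $0$-frame at $(0,2\kappa)$. This contradicts Theorem 2.2. □

**Theorem 3.2** *There is an absolute constant $C$ with the following property. For $0<\varepsilon\le\frac12$, a deterministic method finds an $\varepsilon$-solution of every problem in $\mathcal P(d,\kappa,b)$ with at most*

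$$(2d\kappa)^{Cd^2}\log^d\frac2{b\varepsilon}$$

*oracle calls. Its output lies in $B(0,14\kappa)$.*

*Proof* Apply Proposition 3.1 with $\rho=b\varepsilon/(256\kappa^3)$. The bound on the number of calls follows from (2.1). From the data we obtain pairs $(u_i,w_i)$ and convex weights $\nu_i$ with
$$\|u_i-u_l\|\le4\rho,\qquad\Big\|\sum_i\nu_iw_i\Big\|\le\rho.$$
If $u$ is any of the points $u_i$ and $y\in K$, then

$$\sum_i\nu_i\langle w_i,g(u_i)-y\rangle\le\rho\|g(u)-y\|+4\kappa\rho. \tag{3.1}$$

Let $F=\{i:g(u_i)\in K\}$ and $s=\sum_{i\in F}\nu_i$. Put $y_0=g(v_0)$, so that $\|g(u_i)-y_0\|\le15\kappa^2$. For $i\notin F$, testing the separation inequality with $y_0+bw_i$ gives $\langle w_i,g(u_i)-y_0\rangle\ge b$. Thus (3.1) with $y=y_0$ yields

$$(1-s)b-15\kappa^2s\le19\kappa^2\rho\le b/2,$$

and so $s\ge b/(32\kappa^2)$.

Output any $u=u_i$ with $i\in F$, and put $a=s^{-1}\sum_{i\in F}\nu_iA(u_i)$. For $y=g(v)\in K$, the terms of (3.1) with $i\notin F$ are nonnegative. Therefore

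$$s\langle a,g(u)-g(v)\rangle\le\rho\|g(u)-g(v)\|+8\kappa\rho\le8\kappa\rho(1+\|u-v\|).$$

Since $8\kappa\rho/s\le\varepsilon$ and $4\rho\le\varepsilon$, the point $u$ is an $\varepsilon$-solution. □

**Corollary 3.3** *If, in addition, $A$ is hemicontinuous, then the distance from the output to the solution set of* (1.1) *tends to zero as $\varepsilon\to0$.*

*Proof* The outputs are bounded, and $A$ is continuous by Lemma 1.5. Passing to the limit in (1.3) shows that every cluster point solves (1.1). □

**Remark 3.4** Theorem 3.2 used $g$-monotonicity only through (1.2), and it used $A$ only on $g^{-1}(K)$. It therefore also covers the side conditions considered in [2].

Let $A_i:K\to\mathbb R^d$, $1\le i\le N_0$, satisfy $\langle A_ix-A_iy,x-y\rangle\ge\lambda_i\|A_ix-A_iy\|^2$ with $\lambda_i>0$. Suppose that a solution $u^*$ of (1.1) also satisfies $A_i(g(u^*))=0$ for all $i$. Put $\tilde A=A+\sum_iA_i\circ g$. For $g(u)\in K$,

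$$\langle\tilde A(u),g(u)-g(u^*)\rangle\ge\sum_i\lambda_i\|A_i(g(u))\|^2.$$

So $\tilde A$ satisfies (1.2). The same inequality shows that the solutions of (1.1) for $\tilde A$ are exactly the solutions for $A$ at which every $A_i\circ g$ vanishes. After $\tilde A$ is scaled to satisfy the bound in (c), the method applies to it.

We now show that the exponent $d$ cannot be lowered. The construction has $d$ nested valleys, each visible only from inside the preceding one. Hiding a path in this way goes back to the planar lower bound for Tarski fixed points in [15], and a hidden linear valley is used in [16]. Here there is an additional difficulty: the width of one valley can reveal the position of the next. We choose $g$ to cancel this effect.

**Example 3.5** Let $\gamma>0$ be small enough that $100d\gamma\le1$. Put

$$\tau_i=\gamma^{3(d+1-i)}\quad(1\le i\le d+1),\qquad m_i=\tau_i/\gamma^2,\qquad\mu=\gamma\tau_1,\qquad K=[-1,1]^d.$$

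*The valleys.* For $1\le i\le d$, attach independent random values, uniform in $[-\tau_i/\gamma,\tau_i/\gamma]$, to the nodes of $m_i\mathbb Z^{d-i}$. Let $\phi_i$ be their multilinear interpolant; $\phi_d$ is a single random number. Then $|\phi_i|\le\gamma^2$, and the partial derivatives of $\phi_i$ are bounded by $2\gamma$. The functions

$$s_i(u)=u_i-\phi_i(u_{i+1},\dots,u_d)$$

satisfy $|s_i(u)-s_i(v)|\le2\|u-v\|_\infty$.

*The convex function.* Let $q_i(t)=\min\{1,\max\{0,t/\tau_i-1\}\}$ and $Q_i(t)=\int_0^tq_i$. Put $f_{d+1}=0$ and

$$f_i(x)=\mu f_{i+1}(x)+Q_i\big(|x_i|-\mu f_{i+1}(x)\big).$$

The function $(s,t)\mapsto t+Q_i(s-t)$ is convex, nondecreasing in each variable, and lies between $t$ and $\max\{s,t\}$. Hence $f_i$ is convex, depends only on $x_i,\dots,x_d$, and satisfies $0\le f_i(x)\le\|x\|_\infty$. Its gradient is

$$\nabla f_i=\vartheta_ie_i+\mu(1-|\vartheta_i|)\nabla f_{i+1},\qquad\vartheta_i(x)=q_i\big(|x_i|-\mu f_{i+1}(x)\big)\operatorname{sgn}x_i. \tag{3.2}$$

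The function $\vartheta_i$ vanishes for $|x_i|\le\tau_i$. Downward induction gives $\|\nabla f_i\|\le1$, $\operatorname{Lip}\vartheta_i\le2/\tau_i$ and $\operatorname{Lip}\nabla f_i\le5/\tau_1$.

*The mapping $g$.* Let
$$\chi_i(t)=\max\{-1,\min\{1,t/\tau_i\}\},\qquad\beta(t)=\min\{1,\max\{0,3-4|t|\}\}.$$
For $i=d,d-1,\dots,1$, define

$$g_i(u)=u_i+\beta(u_i)\Big[-\phi_i(u_{i+1},\dots,u_d)+\mu\,\chi_i(s_i(u))\min\{1,f_{i+1}(g(u))\}\Big].$$

Of the components of $g$, the right side involves only $g_{i+1},\dots,g_d$. The bracket is bounded by $2\gamma^2$. Inductively, $(g_{i+1},\dots,g_d)$ is $2$-Lipschitz and

$$\operatorname{Lip}(g_i-u_i)\le8\gamma^2+2\sqrt d\,\gamma+2\mu/\tau_i+2\mu\le6\sqrt d\,\gamma.$$

Thus $\operatorname{Lip}(g-I)\le6d\gamma$. Since $g_i(u)=u_i$ for $|u_i|\ge\frac34$, we have $g(u)\in K$ if and only if $u\in K$.

*The operator.* Put $A=\frac{\tau_1}{10}\nabla f_1\circ g$. This operator is $g$-monotone, $1$-Lipschitz and bounded by one. For $u\in K$ and $x=g(u)$, we claim that

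$$\vartheta_i(x)=\theta_i(u):=q_i(|s_i(u)|)\operatorname{sgn}s_i(u). \tag{3.3}$$

If $|u_i|>\frac12$, both sides equal $\operatorname{sgn}u_i$. Otherwise $x_i=s_i+\mu\chi_i(s_i)f_{i+1}(x)$, which has the sign of $s_i$. The number $|x_i|-\mu f_{i+1}(x)$ then equals $|s_i|$ if $|s_i|\ge\tau_i$, and is less than $\tau_i$ otherwise. This proves (3.3). By (3.2),

$$A(u)=\frac{\tau_1}{10}\sum_{i=1}^d\mu^{i-1}\theta_i(u)\prod_{j<i}\big(1-|\theta_j(u)|\big)\,e_i\qquad(u\in K). \tag{3.4}$$

In particular, $A$ vanishes at the point where all $s_i$ vanish, and this point lies in $B(0,1)$.

For $u\notin K$, the oracle returns $\operatorname{sgn}(u_i)e_i$ for the first $i$ with $|u_i|>1$. This is a valid answer, and it does not depend on the random values.

**Theorem 3.6** *There are absolute constants $c,C>0$ with the following property. Let $0<\eta\le\frac12$ and $0<\varepsilon\le(\eta/2d)^{Cd^3}$. Consider the problems in which*

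- *$K=[-1,1]^d$ and $\operatorname{Lip}(g-I)\le\eta$;*
- *$A=\nabla f\circ g$ for a convex function $f$;*
- *$A$ is $1$-Lipschitz, is bounded by one, and has a solution of* (1.1) *in $B(0,1)$.*

*Suppose that a randomized method makes at most $N$ calls and, for each such problem and each valid oracle, returns an $\varepsilon$-solution with probability at least $\frac12$. Then*

$$N\ge\Big(\frac{c\log(1/\varepsilon)}{d^2}\Big)^d.$$

*Proof* Use Example 3.5 with $\gamma=\varepsilon^{1/(8d^2)}$, and put $\ell=\lfloor\frac14\log_3(1/\gamma)\rfloor$. If $C$ is large enough, then

$$100d\gamma\le\eta,\qquad2^{d+6}\gamma^{1/2}\le1,\qquad2d\gamma^{1/4}\le\tfrac14,\qquad\ell\ge2,\qquad8\ell^d\gamma\le1.$$

Count the output as one more query. It suffices to prove that $N+1\ge\ell^d$, so suppose that $N+1<\ell^d$. In Steps 2 and 3, all distances are measured in the maximum norm.

Say that $u\in K$ *reaches level $i$* if $|s_j(u)|\le2\tau_j$ for all $j<i$. This property does not depend on $\phi_i$. By (3.4), the answer at $u$ depends on $\phi_i$ only if $u$ reaches level $i$, and then only through $\theta_i(u)$.

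*Step 1: Every $\varepsilon$-solution $u$ reaches level $d+1$.*

Otherwise some $|\theta_j(u)|$ equals one. Let $i$ be the first index with $|\theta_i(u)|\ge\frac12$. By (3.3) and (3.4), the $i$th coordinate of $A(u)$ has the sign of $g_i(u)$, and its modulus is at least

$$\frac{\tau_1}{10}\Big(\frac\mu2\Big)^d\ge\frac{\gamma^{7d^2}}{10\cdot2^d}>4\varepsilon.$$

Choose $v$ with $g(v)=g(u)-\operatorname{sgn}(g_i(u))e_i$. Then $g(v)\in K$ and $\|v-u\|\le2$. Since $\|a-A(u)\|\le\varepsilon$, the left side of (1.3) is less than $-3\varepsilon$. This is a contradiction.

*Step 2: Counting queries.*

Go through the queries in order. A query that reaches level $i$ is an *$i$-center* if its distance from every earlier $i$-center exceeds $\tau_i$. Let $n_i$ be the number of $i$-centers.

For $i\le d$, an $i$-center $u$ is a *hit* if $|s_i(u)|\le4\tau_i$. A hit $u$ is *fresh* if, for every earlier hit $u'$ of that level, there is $j>i$ with $|u_j-u_j'|>4m_i$. Let $F_i$ be the number of fresh hits. We claim that

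$$n_{i+1}\le F_i. \tag{3.5}$$

A query reaching level $i+1$ is within $\tau_i$ of an $i$-center, and that center must be a hit. Every hit satisfies $|u_j|\le m_i$ for $j\le i$. So a hit that is not fresh is within $4m_i$ of an earlier hit. Consequently, each $(i+1)$-center is at distance less than

$$4(N+1)m_i\le\frac{m_i}{2\gamma}=\frac{\tau_{i+1}}2$$

from some fresh hit. Distinct $(i+1)$-centers are more than $\tau_{i+1}$ apart, so they cannot share this fresh hit. This proves (3.5).

*Step 3: For each $i\le d$,*

$$\Pr(n_i<\ell F_i)\le2\gamma^{1/4}. \tag{3.6}$$

Condition on the random choices of the method and on all $\phi_j$ with $j\ne i$. Label an $i$-center by $0$ if it is a hit, and by the sign of $s_i$ otherwise.

Fix $k\ge1$ and a word $\pi\in\{+,-,0\}^{k\ell}$. We simulate the method, giving its successive $i$-centers the labels in $\pi$, and stop if the word runs out. When a center $u$ receives the label $0$, reveal the values at all nodes within $2m_i$ of $(u_{i+1},\dots,u_d)$.

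To answer a query that reaches level $i$, take the first center within $\tau_i$ of it. If that center has label $\pm$, use $\theta_i=\pm1$. If it has label $0$, compute $\theta_i$ from the revealed values, which include all the nodes needed. When the labels are the true ones, this simulation coincides with the actual run.

Define freshness in the simulation as in Step 2, with the centers labelled $0$ in place of hits. The position of a fresh center is determined by the values revealed before it. The nodes that enter $\phi_i$ at this center are still unrevealed, and one of them has interpolation weight at least $2^{-d}$. The conditional probability that the center really is a hit is therefore at most

$$\frac{8\tau_i}{2^{-d}\cdot2\tau_i/\gamma}=2^{d+2}\gamma\le\gamma^{1/2}.$$

Whether it is a hit is determined once its nodes are revealed. So the probability that the simulation has $k$ fresh centers, and that its first $k$ fresh centers really are hits, is at most $\gamma^{k/2}$.

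If $F_i=k$ and $n_i\le k\ell$ in the actual run, then this event occurs for the true word, padded to length $k\ell$. Summing over all words and all $k$ gives

$$\Pr(n_i<\ell F_i)\le\sum_{k\ge1}3^{k\ell}\gamma^{k/2}\le\sum_{k\ge1}\gamma^{k/4}\le2\gamma^{1/4},$$

which is (3.6).

By (3.5) and (3.6), with probability at least $\frac34$ we have $n_i\ge\ell n_{i+1}$ for all $i\le d$. By Step 1, with probability at least $\frac12$ we have $n_{d+1}\ge1$. Both events therefore occur in some run, and in that run $N+1\ge n_1\ge\ell^d$. This contradiction completes the proof. □

**Corollary 3.7** *Fix $d\ge1$, $\kappa>1$ and $0<b\le1$. As $\varepsilon\to0$, the deterministic and the randomized oracle complexities of finding an $\varepsilon$-solution in $\mathcal P(d,\kappa,b)$ are both $\Theta(\log^d(1/\varepsilon))$. The same holds in the subclass of $1$-Lipschitz operators.*

*Proof* The upper bound is Theorem 3.2. For the lower bound, choose $\eta\le\frac12$ with $(1+\eta)/(1-\eta)\le\kappa$. Divide $g$ and $K$ in Example 3.5 by $1-\eta$. The resulting problems belong to $\mathcal P(d,\kappa,b)$, with $v_0=g^{-1}(0)$. The oracle is unchanged, and an $\varepsilon$-solution of the rescaled problem is an $\varepsilon$-solution of the original one. The proof of Theorem 3.6 now applies. □

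## 4 Conclusion

For the problems of Definition 1.1, the mapping $g$ need not be affine, differentiable or available to the method. Its existence alone reduces the cost in fixed dimension from a power of $1/\varepsilon$ to $\log^d(1/\varepsilon)$. Conversely, an arbitrarily small unknown Lipschitz perturbation of the identity already raises the exponent of the logarithm from $1$ to $d$. In particular, no bound polynomial in both $d$ and $\log(1/\varepsilon)$ holds for this class.

The results concern finite dimension and exact oracle answers. We have not estimated the arithmetic cost of the selection step in Section 2. The factors depending on $d$ and $\kappa$ in Theorems 3.2 and 3.6 are far apart, and their true size remains open.
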